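# Arbitrarily Long Plateaus in the Hard-Spheres Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hard-spheres (Tammes) problem asks for $p$ points on the unit sphere of $\mathbb R^d$ whose largest inner product is as small as possible. We prove that there is an absolute constant $c>0$ such that, for every prime power $q$ and $d=q(q^2-q+1)$, the optimal value equals $1/q^2$ whenever $(q+1)(q^3+1)-cq\le p\le(q+1)(q^3+1)$. Thus the optimal value can be positive and constant over arbitrarily many consecutive values of $p$. Global solutions are obtained by deleting points from the spherical code of a generalized quadrangle. The constant $c$ is not computed, and the result is new only for large $q$.

**Key words:** Hard-spheres problems, spherical codes, global optimality, generalized quadrangles, stability.

## 1 Introduction

The hard-spheres problem is a standard test for nonlinear programming with nonconvex constraints. It can be written as

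$$\begin{array}{ll}\text{minimize}&\alpha\\ \text{subject to}& x_i\cdot x_j\le\alpha\ \ (i\ne j),\qquad |x_i|=1,\qquad x_1,\dots,x_p\in\mathbb R^d.\end{array}\tag{1}$$

We denote its optimal value by $\alpha(p,d)$. Local methods find stationary points of (1), but they do not certify global optimality. For $d\ge3$ and $p>2d$ few global solutions are known; see the tables in [6].

Gomes-Ruggiero, Martínez and Santos [9] tested their inexact restoration method on triples of consecutive values of $p$. Their first triple, $p=11,12,13$ with $d=3$, contains a curious case: $\alpha(11,3)=\alpha(12,3)$ [1, 7]. Removing a vertex of the icosahedron does not allow the other vertices to move farther apart. We call an interval of values of $p$ on which $\alpha(p,d)$ is constant a *plateau*.

Rankin [12] showed that $\alpha(p,d)=0$ for $d+2\le p\le2d$, and Robinson [13] discussed which plateaus might occur for $d=3$. In the tables of [6], the icosahedral pair is the only plateau with a positive value and more than one element. This suggests asking whether such plateaus can be long.

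The linear programming method [8, 10] proves the optimality of an infinite family of configurations derived from generalized quadrangles [3, 5]. Levenshtein's bound varies continuously with $\alpha$, so it stops being sharp as soon as a point is deleted. Böröczky and Glazyrin [2] proved that sharp configurations are stable when $p$ is kept fixed and the constraints are slightly relaxed. Cohn, Jiao, Kumar and Torquato [4] studied rigidity under continuous deformations. These results do not exclude a better, unrelated configuration with fewer points.

In this work we exclude such configurations. In each dimension $d=q(q^2-q+1)$, with $q$ a prime power, we solve (1) for the values of $p$ in an interval whose length is a constant multiple of $d^{1/3}$. We first show that a feasible configuration with almost the maximal number of points contains many sets of $q+1$ points whose sums are nearly zero. An equilibrium identity and the inequality constraints then force these sums to be exactly zero.

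The polynomial in Lemma 2.3 is the classical one [8, 10]. The matrix $M$ below, and the use of its entrywise nonnegativity, appear in [6, Theorem 1.3]. The recovery of the lines is a robust counterpart of an exact result of Cameron, Goethals and Seidel [3]. Small subconfigurations are also used to obtain rigidity in [2, 4].

Section 2 states the results and derives the basic identity. Section 3 contains the proof of the main theorem. Section 4 lists what remains open.

**Notation.**

We write $|v|$ for the Euclidean norm, $|v|_1$ for the $\ell^1$ norm, and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. The cardinality of $K$ is $\#K$, and $J$ is the all-ones matrix.

If $w$ is a vector of weights indexed by a set $X$ of points, then $\sigma(w)=\sum_{x\in X}w_xx$. For $K\subset X$ we write $\sigma_K=\sum_{x\in K}x$.

## 2 Main result

Let $q\ge2$ be an integer, and put

$$d=q(q^2-q+1),\quad p_q=(q+1)(q^3+1),\quad r=q-1,\quad \gamma=\frac1{q+1},\quad \rho=\frac{q^2}{q+1}.$$

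A *$q$-code* is a set of unit vectors of $\mathbb R^d$ such that $x\cdot y\le1/q^2$ for distinct $x,y$.

**Theorem 2.1.** *For every $\eta>0$ there exists $c>0$ with the following property. If $q\ge2$ and $X$ is a $q$-code with at least $p_q-cq$ points, then there is $Y\subset X$, with $\#(X\setminus Y)\le\eta q^3$, such that every inner product of distinct points of $Y$ is $-1/q$ or $1/q^2$. Moreover, the value $1/q^2$ is attained in $Y$.*

**Theorem 2.2.** *There exists $c>0$ such that, for every prime power $q$ and $d=q(q^2-q+1)$,*

$$\alpha(p,d)=1/q^2\qquad\text{whenever}\qquad p_q-cq\le p\le p_q .$$

*On the other hand, $\alpha(p,d)<1/q^2$ for $2\le p\le q^4=p_q-(q^3+q+1)$.*

### 2.1 The quadrangle codes

For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$ [11]. It has $p_q$ points, each collinear with $q^3+q$ others. Its collinearity matrix $A_q$ has the simple eigenvalue $q^3+q$, and its other eigenvalues are $q-1$ and $-(q^2+1)$. The last one has multiplicity $d$.

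Therefore $(rI+\gamma J-A_q)/\rho$ is positive semidefinite of rank $d$, with unit diagonal. It is the Gram matrix of a $q$-code with $p_q$ points, called a *quadrangle code*. Collinear points have inner product $-1/q$, and other pairs have inner product $1/q^2$.

*Proof of Theorem 2.2, given Theorem 2.1.* Any $p$ points of a quadrangle code show that $\alpha(p,d)\le1/q^2$. Theorem 2.1 with $\eta=1$ excludes a smaller value when $p\ge p_q-cq$.

For the last assertion, fix a point $x$ of the code. Project the $q^4$ points not collinear with $x$ onto $x^\perp$ and normalize them. Their inner products are at most $(q^{-2}-q^{-4})/(1-q^{-4})=1/(q^2+1)$. $\square$

### 2.2 Some remarks and elementary properties

Let $X$ be a $q$-code with $p=p_q-s$ points and Gram matrix $G$. Define

$$M=rI+\gamma J-\rho G .$$

This matrix has zero diagonal and nonnegative entries. For $x\neq y$, the equality $M_{xy}=0$ means $x\cdot y=1/q^2$, and $M_{xy}=1$ means $x\cdot y=-1/q$. For any weights $w$,

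$$(Mw)_x=rw_x+\gamma\sum_yw_y-\rho\,x\cdot\sigma(w).\tag{2}$$

We use the moments and defects

$$b=\sum_xx,\qquad F=\sum_xxx^T,\qquad \Delta=F-\frac pdI,\qquad T=\sum_xx\otimes x\otimes x,$$

$$D_x=\sum_yM_{xy}(M_{xy}-1)^2,\qquad D=\sum_xD_x .$$

**Lemma 2.3.** *We have $s\ge0$ and*

$$\frac D{\rho^3}+\|T\|^2+\frac{2q-1}{q^2}\|\Delta\|^2+\frac{q-2}{q^3}|b|^2\le2s.\tag{3}$$

*Proof.* Let

$$f(t)=(t-q^{-2})(t+q^{-1})^2=t^3+\frac{2q-1}{q^2}t^2+\frac{q-2}{q^3}t-\frac1{q^4}.$$

For $x\ne y$ we have $f(x\cdot y)=-M_{xy}(M_{xy}-1)^2/\rho^3$. The sums of $(x\cdot y)^3$, $(x\cdot y)^2$ and $x\cdot y$ over $X\times X$ are $\|T\|^2$, $p^2/d+\|\Delta\|^2$ and $|b|^2$. Moreover,

$$\frac{2q-1}{q^2d}-\frac1{q^4}=\frac{f(1)}{p_q}.$$

Summing $f(x\cdot y)$ over $X\times X$ shows that the left side of (3) equals $f(1)\,ps/p_q$. Since $0<f(1)<2$, both claims follow. $\square$

If $s=0$, then $D=0$ and $M$ is a zero-one matrix. Some off-diagonal entry is zero, because at most $q+1$ unit vectors can have all their mutual inner products equal to $-1/q$. Hence Theorem 2.1 holds in this case, with $Y=X$.

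## 3 Theoretical results

If Theorem 2.1 were false for some $\eta$, counterexamples with $c=1,\frac12,\frac13,\dots$ would satisfy the following hypothesis. We assume it throughout this section.

**Hypothesis A.** *We are given a sequence of $q$-codes $X$ with $s\ge1$ and $s/q\to0$. In particular, $q\to\infty$.*

We will construct the required set $Y$, with $\#(X\setminus Y)=o(q^3)$, for all sufficiently late terms of the sequence. All statements below refer to such terms. The symbols $O$ and $o$ are uniform in the points, sets and vectors involved.

We often use Markov's inequality in this form: if nonnegative numbers have sum $o(N_1N_2)$, then all but $o(N_1)$ of them are $o(N_2)$.

### 3.1 Basic estimates

By (3),

$$D=o(q^4),\qquad\|T\|^2=o(q),\qquad\|\Delta\|=o(q),\qquad|b|^2=o(q^3).\tag{4}$$

Since $p/d=(1+o(1))q$, it follows that

$$\sum_{x\in X}(x\cdot v)^2=(1+o(1))\,q|v|^2\qquad(v\in\mathbb R^d).\tag{5}$$

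For $x\ne y$, the definition of $M$ gives

$$(M^2)_{xy}=2rM_{xy}+\gamma^2p-\gamma\rho\,b\cdot(x+y)+\frac{\rho p}d(\gamma-M_{xy})+\rho^2x\cdot\Delta y .$$

The coefficient of $M_{xy}$ is negative, so

$$(M^2)_{xy}\le O(q^2)+\rho^2x\cdot\Delta y\qquad(x\ne y).\tag{6}$$

Also, $(M^2)_{xx}=\rho^2x\cd Fx+O(q^2)$. Using (2), (4) and (5), we get

$$\sum_yM_{xy}=(1+o(1))q^3,\qquad (M^2)_{xx}=(1+o(1))q^3 .\tag{7}$$

**Lemma 3.1.** *Let $w\ge0$, $Z\subset X$ and $v\in\mathbb R^d$. Then:*

*(a) $|\sigma(w)|^2\le|w|^2+|w|_1^2/q^2$.*

*(b) $|\sigma(w)|^2\ge(1-o(1))|w|^2-(1+o(1))|w|_1^2/q$.*

*(c) $\sum_{x\in Z}(x\cdot v)^2\le2(1+\#Z/q^2)|v|^2$.*

*(d) If $a>0$ is fixed and $|v|=o(1)$, then $|x\cdot v|\ge a/q$ for only $O(q^2|v|^2)$ points $x\in X$.*

*Proof.* Part (a) follows from the constraints.

For (b), the nonnegativity of $M^2$ and (7) give $|Mw|^2\ge(1-o(1))q^3|w|^2$. The same bound then holds for $|Mw-rw|^2$. By (2), (4) and (5),

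$$|Mw-rw|^2\le(1+o(1))\big(q^2|w|_1^2+q^3|\sigma(w)|^2\big),$$

which proves (b).

For (c), let $w_x$ be the positive part of $x\cdot v$ on $Z$, and zero elsewhere. By (a),

$$|w|^2=\sigma(w)\cdot v\le(1+\#Z/q^2)^{1/2}|w||v|.$$

Add the resulting bound to the corresponding one for $-v$.

For (d), apply (c) to the set of points being counted. $\square$

We call $x$ and $y$ *neighbors*, and write $x\sim y$, if $|M_{xy}-1|\le1/2$. In that case we put $\delta_{xy}=M_{xy}-1$, so that $x\cdot y=-1/q-\delta_{xy}/\rho$. Let $A$ be the adjacency matrix of this relation. By (7), each point has $O(q^3)$ neighbors.

Put $h_{xy}=M_{xy}\min\{1,(M_{xy}-1)^2\}$. Then

$$\sum_yh_{xy}\le D_x,\qquad\sum_yh_{xy}^2\le2D_x,\qquad \delta_{xy}^2\le2h_{xy}\ \ (x\sim y),\qquad M_{xy}\le4h_{xy}\ \ (x\not\sim y).\tag{8}$$

By (4), all but $o(q^3)$ points satisfy $D_x=o(q)$. Fix such a bound, and call the points that satisfy it *regular*. For regular $x$, (8) and the Cauchy–Schwarz inequality give

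$$\sum_y(M_{xy}-A_{xy})^2=o(q),\qquad\sum_y|M_{xy}-A_{xy}|=o(q^2).\tag{9}$$

In particular, a regular point has $(1+o(1))q^3$ neighbors.

Write $T_x=\sum_z(z\cdot x)zz^T$ and $T(x,y)=T_xy$.

**Lemma 3.2.** *For regular $x$ and every $v\in\mathbb R^d$,*

$$\sum_{y\sim x}(y\cdot v)^2=O\big(|v|^2+q(x\cdot v)^2\big).\tag{10}$$

*Moreover,*

$$\sum_{x\text{ regular}}\ \sum_{y\sim x}|T(x,y)|^2=o(q^2).\tag{11}$$

*Proof.* Let $P$ be the orthogonal projection onto $x^\perp$. If $w\ge0$ is supported on the neighbors of $x$, then Lemma 3.1(a) gives

$$|P\sigma(w)|^2\le|w|^2+\frac{|w|_1^2}{q^2}-\Big(\frac{|w|_1}q+\frac1\rho\sum_yw_y\delta_{xy}\Big)^2\le|w|^2\Big(1+O\big(q^{-2}\sqrt{q^3D_x}\,\big)\Big)\le2|w|^2.$$

The argument of Lemma 3.1(c) now yields $\sum_{y\sim x}(Py\cdot v)^2\le4|v|^2$. Since $\sum_{y\sim x}(x\cdot y)^2=O(q)$, we obtain (10).

Applying (10) to the columns of $T_x$ gives

$$\sum_{y\sim x}|T(x,y)|^2=O\big(\|T_x\|^2+q|T(x,x)|^2\big).$$

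By (4) and (5), $\sum_x\|T_x\|^2=O(q\|T\|^2)=o(q^2)$. It remains to show that $|T(x,x)|^2$ has sum $o(q)$ over the regular points.

The vector $T(x,x)-b/d$ is the contraction of $T$ with $xx^T-I/d$. The Gram matrix $\Gamma$ of these matrices has entries $(x\cdot y)^2-1/d$. Let $g(t)=(t-q^{-2})(t+q^{-1})$, and apply $g$ entrywise to $G$. Then

$$g(G)-\Gamma=(q^{-1}-q^{-2})G+(d^{-1}-q^{-3})J$$

is positive semidefinite.

The off-diagonal entries of $g(G)$ are $M_{xy}(M_{xy}-1)/\rho^2$. So the absolute row sum of $g(G)$ at a regular point is at most $2+O(q^{-2}\sqrt{q^3D_x})=O(1)$. Hence the principal submatrix of $\Gamma$ on the regular points has bounded operator norm, and

$$\sum_{x\text{ regular}}|T(x,x)|^2=O\big(\|T\|^2+p|b|^2/d^2\big)=o(q).\qquad\square$$

### 3.2 Recovery of the lines

For $x\sim y$, let $L_{xy}$ consist of $x$, $y$ and their common neighbors.

**Lemma 3.3.** *For all but $o(q^6)$ pairs $x\sim y$,*

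$$\#L_{xy}=(1+o(1))q\qquad\text{and}\qquad|\sigma_{L_{xy}}|=o(1).$$

*Proof.* We may discard the $o(q^6)$ pairs in which $x$ is not regular. For each remaining pair, put $w_x=w_y=1$, and $w_z=M_{xz}M_{yz}$ for all other $z$. Expanding the product, and using $\gamma\rho p_q/d=q$, we find

$$\sigma(w)=\rho^2T(x,y)+\Big(r\delta_{xy}+\frac{qs}{p_q}\Big)(x+y)-\gamma\rho\,\Delta(x+y)+\gamma^2b.$$

Sum the squared norms of the four terms over the $O(q^7)$ pairs. The first sum is $o(q^6)$ by (11). The other three are $O(q^2D+qs^2)$, $O(q^4\|\Delta\|^2)$ and $O(q^3|b|^2)$, and these are also $o(q^6)$.

Next, define $Q_{xy}=\sum_z(h_{xz}M_{yz}+h_{yz}M_{xz})$. By (5), the matrix with entries $x\cdot\Delta z$ has Frobenius norm $O(q\|\Delta\|)$. Thus (6) and (8) give

$$\sum_{x\sim y}Q_{xy}\le4\sum_{x,z}h_{xz}(M^2)_{xz}=O\big(q^2D+q^3\sqrt D\,\|\Delta\|\big)=o(q^6).$$

Consequently, all but $o(q^6)$ pairs satisfy both $|\sigma(w)|=o(1)$ and $Q_{xy}=o(1)$.

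Fix such a pair and write $L=L_{xy}$. By (8),

$$\sum_{z\notin L}w_z=o(1),\qquad\sum_{z\in L}(w_z-1)^2=o(1),\qquad\sum_{z\in L\setminus\{x,y\}}\delta_{xz}^2=o(1).$$

For $z\in L\setminus\{x\}$ we have $w_z\ge1/4$ and $x\cdot z\le-1/(3q)$. Since $x\cdot\sigma(w)=o(1)$, it follows that $\#L=O(q)$.

Apply Lemma 3.1(a) to the positive and negative parts of $w-1$ on $L$. This gives $|\sigma_L-\sigma(w)|=o(1)$, so $|\sigma_L|=o(1)$. Finally,

$$o(1)=x\cdot\sigma_L=1-\frac{\#L-1}q-\frac1\rho\sum_{z\in L\setminus\{x\}}\delta_{xz},$$

and the last term is $o(1)$. Hence $\#L=(1+o(1))q$. $\square$

Fix $\varepsilon=o(1)$ large enough to bound both errors in Lemma 3.3. A *block* is any set $L\subset X$ with $|\#L-q|\le\varepsilon q$ and $|\sigma_L|\le\varepsilon$.

**Lemma 3.4.** *Two distinct blocks have at most one point in common. Every point belongs to at most $(1+o(1))q^2$ blocks.*

*Proof.* By Lemma 3.1(b), a set $K$ with $\#K\le0.6q$ satisfies $|\sigma_K|^2\ge\#K/3$. If also $\#K\ge2$, then $|\sigma_K|^2\ge3/2$.

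Let $L\ne L'$ be blocks. Put $K=L\cap L'$, $R=L\setminus K$ and $R'=L'\setminus K$, where we may assume $\#R\ge\#R'$. Then $R\ne\emptyset$, and both $\sigma_R$ and $\sigma_{R'}$ are within $\varepsilon$ of $-\sigma_K$. Since $R$ and $R'$ are disjoint,

$$\sigma_R\cdot\sigma_{R'}\le\#R\,\#R'/q^2.$$

If $\#R\le q/2$, then

$$\#R/3\le|\sigma_R|^2\le|\sigma_R-\sigma_{R'}|^2+2\sigma_R\cdot\sigma_{R'}\le o(1)+\#R/q,$$

which is impossible. Hence $\#R>q/2$ and $\#K\le0.6q$. The bound on $\sigma_R\cdot\sigma_{R'}$ gives $|\sigma_K|^2\le1+o(1)$, so $\#K\le1$.

If $y$ belongs to a block $L$, then (2) gives

$$\sum_{z\in L}M_{yz}=(1+o(1))q.\tag{12}$$

The second assertion follows from (12), (7) and the first assertion. $\square$

**Lemma 3.5.** *A block $L$ consisting of regular points has exactly $q+1$ points. All but $o(q^3)$ points of $X$ have exactly one neighbor in $L$.*

*Proof.* Let $a_x$ be the number of neighbors of $x$ in $L$, and put $t=\gamma\#L-1=o(1)$. For $x\notin L$, (2) gives

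$$a_x-1-t=-\rho\,x\cdot\sigma_L-\sum_{y\in L}(M_{xy}-A_{xy}).$$

By (4), (5) and (9), both the sum and the sum of squares of the right side, over $x\notin L$, are $o(q^3)$. Writing $p'=p-\#L$, we obtain

$$\sum_{x\notin L}(a_x-1)=p't+o(q^3),\qquad\sum_{x\notin L}(a_x-1)^2=p't^2+o(q^3).$$

Since $a_x$ is an integer, $|a_x-1|\le(a_x-1)^2$. Hence $p'|t|(1-|t|)=o(q^3)$, that is, $t=o(1/q)$. But $t$ is a multiple of $1/(q+1)$, so $t=0$. The second sum now proves the last assertion. $\square$

We say that a block $L$ is *proper at* $y\in L$ if all its other points are neighbors of $y$.

**Lemma 3.6.** *There is a set $Y$ of regular points, with $\#(X\setminus Y)=o(q^3)$, such that every $y\in Y$ belongs to $(1+o(1))q^2$ blocks that are contained in $Y$ and proper at $y$.*

*Proof.* A block of the form $L_{yx}$ is proper at $y$. By Lemma 3.3, all but $o(q^3)$ points $y$ are regular and have all but $o(q^3)$ of their neighbors in such blocks. Each of these points belongs to at least $(1-o(1))q^2$ blocks proper at it.

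Let $B$ initially be the set of the remaining points. Choose $\beta=o(1)$ with $\beta\ge1/q$ and $\#B\le\beta q^3$. As long as some point outside $B$ has at least $\sqrt\beta\,q^2$ neighbors in $B$, add it to $B$.

Suppose that $\lceil\beta q^3\rceil$ points have been added. At that moment $\#B\le3\beta q^3$, and

$$\beta^{3/2}q^5\le\sum_{x,y\in B}M_{xy}\le r\#B+\gamma(\#B)^2\le12\beta^2q^5 .$$

This contradicts $\beta=o(1)$. So the process stops with $\#B=o(q^3)$.

Take $Y=X\setminus B$. By Lemma 3.4, fewer than $\sqrt\beta\,q^2$ of the blocks proper at a point $y\in Y$ meet $B$. $\square$

From now on, a *line* is a block contained in $Y$. Each line has $q+1$ points, and each $z\in Y$ belongs to $\kappa_z=(1+o(1))q^2$ lines. Define

$$S=\sum_{\text{lines }L}|\sigma_L|^2,\qquad\tau_z=\frac1{\kappa_z}\sum_{L\ni z}\sigma_L .$$

Our goal is to prove that $S=0$. Every error term below will be bounded by a multiple of $S$, with no additive remainder.

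### 3.3 An equilibrium identity

For distinct lines $L,L'$ through $z$, let $m(L,L')$ be the sum of $M_{xy}$ over $x\in L\setminus\{z\}$ and $y\in L'\setminus\{z\}$. Summing over ordered pairs of lines, put

$$C_z=\frac1{\kappa_z-1}\sum_{\substack{L,L'\ni z\\L\ne L'}}m(L,L')\ \ge0 .$$

**Lemma 3.7.** *We have*

$$\sum_{z\in Y}C_z=O(qS),\qquad\sum_{z\in Y}|\tau_z|^2=O(S/q^2),\qquad\sum_{z\in Y}|z\cdot\tau_z|=O(S/q^2).$$

*Proof.* Each line has exactly $q$ points besides $z$, and $\gamma q^2=\rho$. Therefore

$$m(L,L')=\gamma q^2-\rho(\sigma_L-z)\cdot(\sigma_{L'}-z)=\rho\,(z\cdot\sigma_L+z\cdot\sigma_{L'}-\sigma_L\cdot\sigma_{L'}).$$

With $V_z=(\kappa_z-1)^{-1}\sum_{L\ni z}|\sigma_L|^2$, summation gives

$$\frac{C_z}\rho+\frac{\kappa_z^2}{\kappa_z-1}|\tau_z|^2=2\kappa_z\,z\cdot\tau_z+V_z.\tag{13}$$

Now $\sum_z\kappa_z\,z\cdot\tau_z=\sum_L\sum_{z\in L}z\cdot\sigma_L=S$, and $\sum_zV_z=O(S/q)$. Summing (13) over $z$ proves the first two estimates.

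The right side of (13) is nonnegative. Hence $2\kappa_z|z\cdot\tau_z|\le2\kappa_z\,z\cdot\tau_z+2V_z$, which proves the third. $\square$

The next lemma uses this bound to control almost all the small entries of $M$. Put $\theta=q^{-1/4}$.

**Lemma 3.8.** *There is a graph $H$ on $Y$, of maximum degree $o(q^2)$, with the following properties.*

*(a) If $x,y\in Y$ are not joined in $H$, then $M_{xy}\le\theta$ or $|M_{xy}-1|\le\theta$.*

*(b) Let $E$ be the sum of $M_{xy}$ over the pairs $x,y\in Y$ that are not joined in $H$ and satisfy $M_{xy}\le\theta$. Then $E=O(qS)$.*

*Proof.* For $y\in Y$, consider the lines proper at $y$. Let $\kappa'_y=(1+o(1))q^2$ be their number, let $\tau'_y$ be the average of their sums $\sigma_L$, and let $U_y$ be their union with $y$ removed.

Let $w^y$ be row $y$ of $M$ with the entries indexed by $U_y$ replaced by zero. By (7) and (12), $|w^y|_1=o(q^3)$ and $|w^y|^2=O(q^3)$. Thus $|\sigma(w^y)|=o(q^2)$ by Lemma 3.1(a). By Lemma 3.1(d), the set

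$$W_y=\{x\in X:|x\cdot\sigma(w^y)|\ge q/20\}$$

has $o(q^2)$ points.

Join distinct $x,y\in Y$ in $H$ in either of two cases:

- both $x\in W_y$ and $y\in W_x$;
- $M_{xy}$ is at distance greater than $\theta$ from $\{0,1\}$.

For each $x$, the second case occurs for at most $2D_x/\theta^2=o(q^2)$ points $y$. This proves the degree bound and (a).

For (b), by symmetry it suffices to sum over distinct $x,y\in Y$ with $M_{xy}\le\theta$ and $x\notin W_y$. Consider first those with $|y\cdot\tau'_x|\ge1/(4q)$. By Lemma 3.1(d) and convexity, their number is

$$O\Big(q^2\sum_x|\tau'_x|^2\Big)=O\Big(\sum_x\sum_{L\ni x}|\sigma_L|^2\Big)=O(qS).$$

So they contribute $O(qS)$ to $E$.

Take any remaining pair. Since $y\not\sim x$, the point $y$ lies on no line proper at $x$. Applying (2) to each of these lines gives

$$\sum_{z\in U_x}M_{yz}=\kappa'_x\,(1-M_{xy}-\rho\,y\cdot\tau'_x)\ge q^2/2 .$$

On the other hand, (2) and $x\notin W_y$ give

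$$\sum_{z\in U_x\setminus U_y}M_{yz}\le2(Mw^y)_x\le q^2/10+o(q^2)\le q^2/8 .$$

Since $M_{yz}\le3/2$ on $U_y$, it follows that $\#(U_x\cap U_y)\ge q^2/4$.

Each $z\in U_x\cap U_y$ is joined to $x$ and to $y$ by distinct lines. So $M_{xy}$ occurs in $C_z$ with coefficient at least $(1-o(1))/q^2$. The remaining pairs therefore contribute $O(\sum_zC_z)$, which is $O(qS)$ by Lemma 3.7. $\square$

### 3.4 The lines are exact

**Theorem 3.9.** *Under Hypothesis A, $S=0$ for all sufficiently late terms of the sequence.*

*Proof.* For a line $L$, put $\varphi_L(x)=-\rho\,x\cdot\sigma_L$. By (2) and (5),

$$\sum_{y\in L}M_{xy}=1+\varphi_L(x)\quad(x\notin L),\qquad\sum_L\sum_{x\in X}\varphi_L(x)^2=(1+o(1))q^3S.\tag{14}$$

Let $\ell_L(x)$ be the sum of $M_{xy}$ over the points $y\in L$ that are not neighbors of $x$. We call $x\in Y\setminus L$ *clean for* $L$ if the following three conditions hold:

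- $x$ is joined in $H$ to no point of $L$;
- $x$ has exactly one neighbor $y$ in $L$;
- $\ell_L(x)\le\theta$.

In that case $\varphi_L(x)=\delta_{xy}+\ell_L(x)$. Each point lies on $O(q^2)$ lines, so Lemma 3.8 gives

$$\sum_L\ \sum_{x\text{ clean for }L}\ell_L(x)=O(q^2E)=O(q^3S).\tag{15}$$

Let $\Lambda$ be the sum of $\delta_{xy}^2$ over the ordered pairs of neighbors in $Y$ that are not joined in $H$. We will bound $S$ in terms of $\Lambda$, and then $\Lambda$ in terms of $S$.

*Step 1. $q^3S=O(q^2\Lambda)$.*

For each line $L$, only $o(q^3)$ points of $X$ are not clean. This follows from Lemmas 3.5, 3.6 and 3.8, together with the estimate

$$\sum_x\ell_L(x)\le4\sum_{y\in L}D_y=o(q^2).$$

By Lemma 3.1(c), these points contribute $o(q^3|\sigma_L|^2)$ to $\sum_x\varphi_L(x)^2$. Hence (14) and (15) give

$$(1-o(1))q^3S\le\sum_L\ \sum_{x\text{ clean for }L}\varphi_L(x)^2\le O(q^2\Lambda)+O(\theta q^3S).$$

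Since $\theta\to0$, the claim follows.

*Step 2. $\Lambda=o(qS)$.*

Fix a pair $(x,y)$ counted in $\Lambda$, so that $|\delta_{xy}|\le\theta$. Divide the lines through $y$ into three disjoint classes:

- $\mathcal A$ consists of the lines for which $x$ is clean;
- $\mathcal B$ consists of the lines with $x\notin L$ and $\varphi_L(x)\ge1/2$;
- $\mathcal C$ consists of all the others.

A line in $\mathcal C$ contains $x$, or contains a point joined to $x$ in $H$, or has $\ell_L(x)>\theta$. Indeed, if none of these holds, either $x$ is clean, or it has a second neighbor in $L$ and $\varphi_L(x)\ge1-2\theta$. The lines through $y$ are disjoint away from $y$. Therefore

$$\#\mathcal C\le1+o(q^2)+4D_x/\theta=o(q^2).$$

Summing the identity $\delta_{xy}=\varphi_L(x)-\ell_L(x)$ over $\mathcal A$ gives

$$\#\mathcal A\;\delta_{xy}=-\kappa_y\rho\,x\cdot\tau_y-\sum_{\mathcal B\cup\mathcal C}\varphi_L(x)-\sum_{\mathcal A}\ell_L(x).$$

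For $L\in\mathcal B$ we have $|\delta_{xy}|\le\varphi_L(x)$. Consequently,

$$(1-o(1))\kappa_y|\delta_{xy}|\le\kappa_y\rho|x\cdot\tau_y|+\sum_{\mathcal C}|\varphi_L(x)|+2\sum_{\mathcal B}\varphi_L(x)+\sum_{\mathcal A}\ell_L(x).$$

Multiply by $|\delta_{xy}|/\kappa_y$. For the first two terms, use the arithmetic–geometric mean inequality, and Cauchy–Schwarz with $\#\mathcal C=o(q^2)$. For the last two, use $|\delta_{xy}|\le\theta$. The result is

$$\delta_{xy}^2\le O(q^2)(x\cdot\tau_y)^2+o(q^{-2})\Big(\sum_{\mathcal C}\varphi_L(x)^2+\sum_{\mathcal B}\varphi_L(x)+\sum_{\mathcal A}\ell_L(x)\Big).\tag{16}$$

We now sum (16) over all the pairs counted in $\Lambda$. By (10), Lemma 3.7 and $|y\cdot\tau_y|\le\varepsilon$, the first term contributes

$$O\Big(q^2\sum_y|\tau_y|^2+q^3\sum_y(y\cdot\tau_y)^2\Big)=O(S+\varepsilon qS)=o(qS).$$

It remains to check that each of the three sums in parentheses contributes $O(q^3S)$ in total.

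*Class $\mathcal A$.* A clean pair $(x,L)$ determines $y$, so the bound is (15).

*Class $\mathcal B$.* By (14), a pair $(x,L)$ occurs for at most $2(1+\varphi_L(x))\le6\varphi_L(x)$ choices of $y$. The total is at most $6\sum_L\sum_x\varphi_L(x)^2=O(q^3S)$.

*Class $\mathcal C$.* If $x\notin L$, then $\varphi_L(x)<1/2$, so there are at most two choices of $y$, and (14) applies. If $x\in L$, there are at most $q$ choices. In that case we use $\sum_{x\in L}\varphi_L(x)^2=O(q^2|\sigma_L|^2)$, which follows from Lemma 3.1(c). The total is again $O(q^3S)$.

This proves Step 2. The two steps together give $q^3S=o(q^3S)$, and hence $S=0$. $\square$

*Proof of Theorem 2.1.* Suppose that the theorem fails for some $\eta$, and take a sequence of counterexamples satisfying Hypothesis A. For late terms, $\#(X\setminus Y)\le\eta q^3$ and $S=0$.

Lemma 3.8 and Step 2 then give $E=\Lambda=0$. Thus $M_{xy}\in\{0,1\}$ for all $x,y\in Y$ not joined in $H$.

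Now let $x$ and $y$ be joined in $H$. Since $H$ has maximum degree $o(q^2)$, some line $L$ through $y$ contains neither $x$ nor any other point joined to $x$ in $H$. By (14),

$$M_{xy}=1-\sum_{z\in L\setminus\{y\}}M_{xz}.$$

This is a nonnegative integer that is at most one. So every inner product of distinct points of $Y$ is $-1/q$ or $1/q^2$.

Finally, Lemma 3.7 gives $C_z=0$ for all $z\in Y$. Hence $M_{xy}=0$ for some distinct $x,y\in Y$, and the value $1/q^2$ is attained. These terms of the sequence are therefore not counterexamples, a contradiction. $\square$

## 4 Final remarks

We have obtained the global optimal value of the hard-spheres problem on plateaus of unbounded length with a positive optimal value. In terms of codes, the maximal size in dimension $q(q^2-q+1)$, for a prime power $q$, drops by at least $cq$ as soon as the minimal angle is required to exceed $\arccos(1/q^2)$.

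The plateau has length at least a constant times $d^{1/3}$ and at most $q^3+q+1=(1+o(1))d$. Its true order remains open. Our restriction on the number of deleted points is needed for the estimates (4), and in particular to deduce (5) from (3).

Theorem 2.1 describes all but a vanishing proportion of the points of every global solution on the interval considered. We have not proved that every such solution is a subset of a quadrangle code. We have also not computed $c$, so the results do not settle any of the low-dimensional instances used in [9].
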